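# The Cost of Unknown Neighbors: Local Precision Matrix Recovery on Spherical Manifolds in High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavish, Talmon, Su and Wu estimate the local precision matrices behind the Mahalanobis distance by eigenvalue shrinkage, assuming that the true neighbors of each point are known. We determine how far this assumption can be relaxed for the following class. The data are $n$ uniform samples from a connected manifold in the unit sphere of $\mathbb R^p$, observed in white Gaussian noise of known variance $\sigma^2\le1$. The manifold has fixed dimension, reach bounded below, large volume of order $V\le p$, and a second moment matrix of norm $O(1/V)$. Up to powers of $\log p$, the minimax sample size is $pV$ when all neighborhoods are known. When $2\sigma^2\log V=\gamma$ and only $o(V)$ neighborhoods may be queried, even adaptively, it is $pV^{1+E(\gamma)}$. Here $E(\gamma)$ equals $0$ for $\gamma\le1$, $(\gamma-1)^2/(4\gamma)$ for $1\le\gamma\le3$, and $1-2/\gamma$ for $\gamma\ge3$. At fixed noise it is $pV^2$. The upper bound needs no true neighborhood, and it is attained in polynomial time given a single one. In the proportional regime $n\asymp pV$, the number of neighborhoods needed jumps from at most one to order $V$ at $\gamma=1$. Without the second moment condition, we locate this jump up to a constant factor.

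*Keywords:* Mahalanobis distance, precision matrix, manifold learning, large $p$ large $n$, minimax lower bound.

## 1. INTRODUCTION

Most manifold learning methods begin by collecting the points near a given point. For the local Mahalanobis distance (MD), one then computes the covariance of these points and inverts it on its leading eigenspace. Gavish, Talmon, Su and Wu [1] study this inversion in high-dimensional noise, when the ratio $\beta$ of the dimension to the number of neighbors is fixed. They find the optimal shrinker of the sample eigenvalues under operator norm loss, show that it loses signal eigenvalues below $\sigma^2\sqrt\beta$, and extend the analysis to curved manifolds.

This extension assumes that the neighbors of the *clean* points are known. Finding them is set aside as a separate challenge [1, Section 3.1]. The assumption is substantial, because noisy squared distances fluctuate by about $\sigma^2\sqrt p$. One remedy is to denoise by global principal component analysis first, but the conclusions of [1] suggest that this may be suboptimal when the geometry is complicated.

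We measure complexity by the volume $V$ of the manifold. Our main class consists of manifolds on the unit sphere that have second moment $O(1/V)$ in every direction; we call them *spread*. The normalized translates of a short pulse in a long window are an example. The global covariance of a spread manifold clears the threshold of [1] only if $n\gtrsim\sigma^4pV^2$, although each neighborhood is well sampled once $n\gg pV$.

Write $\gamma=2\sigma^2\log V$, let $\gamma=\infty$ stand for fixed $\sigma$, and put

$$
E(\gamma)=\begin{cases}0,&\gamma\le1,\\ (\gamma-1)^2/(4\gamma),&1\le\gamma\le3,\\ 1-2/\gamma,&3\le\gamma\le\infty.\end{cases}\tag{1}
$$

For spread manifolds with $p\ge V$, we obtain the following minimax sample sizes, up to powers of $\log p$.

| Number $q$ of true neighborhoods | Sample size | Attained by |
|---|---|---|
| $q/V\to\infty$ | $pV$ | local sample covariances |
| $1\le q=o(V)$ | $pV^{1+E(\gamma)}$ | a polynomial-time algorithm |
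| $q=0$ | $pV^{1+E(\gamma)}$ | exhaustive search |

In particular, take $n\asymp pV$ and a finite $\gamma>1$. The local signal-to-noise ratio then tends to infinity, far above the threshold of [1]. Yet with $o(V)$ true neighborhoods, no estimator has smaller limiting worst-case loss than a constant matrix.

The exponent has a simple informal explanation. To find the neighbors of a point $a$ on the manifold, keep the observations $y$ with $\langle y,a\rangle\ge1+s$. True neighbors make up a fraction $1/V$ of the data and survive with probability about $V^{-s^2/\gamma}$. Distant points survive with probability about $V^{-(1+s)^2/\gamma}$. If $\gamma<1$, the true neighbors dominate already at $s=0$. If $1<\gamma<3$, it is best to raise $s$ until they do, at the cost of discarding most of them. If $\gamma>3$, it is better to stop at $s=1$ and subtract the average contribution of the distant points. The lower bound shows that nothing improves on this rule by more than logarithmic factors.

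The closest earlier work concerns finite mixtures. Romanov, Bendory and Ordentlich found the transition corresponding to $\gamma=1$ in multi-reference alignment [2] and in Gaussian mixtures with random centers [3]. For alignment, [2] also proves a lower bound whose exponent corresponds to $1-2/\gamma$ when $\gamma>2$. Our moment calculation adapts Hayashi's channel resolvability bound [4]. The new elements here are matching bounds at every $\gamma$ over a nonparametric class of manifolds, a lower bound that survives adaptive neighborhood queries, and an efficient algorithm that needs one query.

In manifold estimation, the rates of Genovese et al. [5] and of Aamari and Levrard [6] treat the volume as a constant. The noise is Gaussian of fixed dimension in the former and bounded in the latter. Fefferman, Ivanov, Lassas and Narayanan [7] allow large Gaussian noise, and we take from them the idea of reading the manifold from observations in a distant half-space. Growing an estimate outward from a seed follows Aamari and Knop [8]; see also Huang, Jiradilok and Mossel [9].

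## 2. PROBLEM SETUP

### 2.1. Manifold model

Fix $d\ge1$, $\tau\in(0,1]$ and $K\ge1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 1.** The class $\mathcal M$ consists of the smooth, closed, connected $d$-dimensional submanifolds $M$ of the unit sphere of $\mathbb R^p$ with reach at least $\tau$ and volume in $[V/K,KV]$. Let $\mu$ be the uniform probability measure on $M$. The class $\mathcal S\subset\mathcal M$ of *spread* manifolds is defined by

$$
\Big\|\int xx^\top d\mu(x)\Big\|\le K/V.\tag{2}
$$

We observe

$$
y_j=x_j+\sigma\xi_j,\qquad j=1,\dots,n,
$$

where $x_j\sim\mu$ and $\xi_j\sim\mathcal N(0,I_p)$ are all independent, $n\ge2$, and $0<\sigma\le1$. The parameters $d,\tau,K,V,\sigma$ are known.

All limits are taken as $V\to\infty$. "With high probability" means with probability tending to one, uniformly over the class. Constants $c,C$ may depend on $d,\tau,K$ and on other parameters declared fixed, but not on $V,p,n$.

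Let $P_x$ be the orthogonal projector onto $T_xM$, and let $\pi(a)$ be the point of $M$ nearest to $a$. We use the following standard consequences of the reach bound [6, 10, 11], for $x,x'\in M$.

- **(G1)** $\operatorname{dist}(x'-x,T_xM)\le|x'-x|^2/(2\tau)$, and the reach is the largest $\tau$ for which this always holds.
- **(G2)** $cr^d/V\le\mu(B(x,r))\le Cr^d/V$ for $r\le\tau/4$.
- **(G3)** Unit-speed geodesics have acceleration at most $1/\tau$. If $|x-x'|\le\tau/4$, then $\|P_x-P_{x'}\|\le C_0|x-x'|$, and the geodesic distance is at most $|x-x'|+C|x-x'|^2$.

Let $a$ be a unit vector within $\tau/2$ of $M$, and let $x_0=\pi(a)$. Since $M$ lies on the sphere,

$$
\langle x_0-x,a\rangle=\tfrac12|x-x_0|^2-\langle x-x_0,a-x_0\rangle .
$$

As $a-x_0\perp T_{x_0}M$, (G1) gives

$$
\tfrac14|x-x_0|^2\le\langle x_0-x,a\rangle\le\tfrac34|x-x_0|^2\qquad\text{for all }x\in M.\tag{3}
$$

### 2.2. True neighbors, precision matrix and loss

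**Definition 2.** A *query* consists of an index $i$ and a radius $\epsilon\le1$. Its answer is the true neighborhood $\{j:|x_j-x_i|\le\epsilon\}$. Queries may depend on all the observations and on earlier answers.

Let $\Sigma_{x,\epsilon}$ be the covariance of $\mu$ conditioned on $B(x,\epsilon)$. The MD of [1, Definition 2] is, up to normalization, the quadratic form of $\mathcal I_d(\Sigma_{x,\epsilon})$. Here $\mathcal I_d$ inverts the top $d$ eigenvalues and sets the others to zero. By the local covariance expansion recalled in [1, Section 3.1],

$$
\frac{\epsilon^2}{d+2}\,\mathcal I_d(\Sigma_{x,\epsilon})\longrightarrow P_x\qquad(\epsilon\to0).
$$

So $P_x$ is the normalized local precision matrix, and we take it as the target.

**Definition 3.** A *precision field* is a measurable map $\widehat\Omega$ from the sphere to symmetric matrices. Its loss is the operator norm loss of [1], averaged over the manifold:

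$$
L(\widehat\Omega)=\int\|\widehat\Omega(x)-P_x\|\,d\mu(x).
$$

An *atlas* is a finite set of pairs $(a,\widehat P)$, each a point and a rank-$d$ projector. Its error is its Hausdorff distance from $\{(x,P_x):x\in M\}$ in the metric $|a-x|+\|\widehat P-P_x\|$. An atlas estimator is *consistent* if its error is $o(1)$ with high probability.

The constant field $I_p/2$ has loss $1/2$. An atlas defines a field through the nearest stored point, and by (G3) a consistent atlas gives $\mathbb EL\to0$. We prove upper bounds for atlases and lower bounds for fields. The lower bounds therefore hold even though the estimator is handed the clean point at which it is evaluated.

### 2.3. Noise level

**Assumption 1.** We have $p\ge V$. Either $2\sigma^2\log V=\gamma$ for a fixed $\gamma\in(0,\infty)$, or $\sigma$ is fixed and we set $\gamma=\infty$.

Put $s=\min\{1,(\gamma-1)_+/2\}$. Checking the three ranges in (1) gives

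$$
E(\gamma)=s-\frac{s(1+s)}\gamma=\frac{s^2}\gamma+\Big(1-\frac{1+2s}\gamma\Big)_+.\tag{4}
$$

The first expression arises in the lower bound and the second in the upper bound. For finite $\gamma$, we have $e^{1/(2\sigma^2)}=V^{1/\gamma}$.

## 3. PRECISION MATRIX ESTIMATION WITH KNOWN NEIGHBORS

We first record the benchmark. It is a routine perturbation bound for the eigenvectors used by the shrinker of [1]. Let

$$
\theta=(\sigma^2p+\log n)V/n .
$$

For a given $\epsilon$, let $a_i$ be the mean of the observations in the true neighborhood of $i$. Let $\widehat P_i$ project onto the top $d$ eigenvectors of their sample covariance.

**Lemma 1.** *There is $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $\theta\le\epsilon^{d+6}$, then with probability $1-O(1/n)$,*

$$
|a_i-x_i|\le2\epsilon,\qquad\|\widehat P_i-P_{x_i}\|\le C\epsilon\qquad\text{for all }i.
$$

*Consequently, if $\theta\to0$ and $q/V\to\infty$, then $q$ queries give a consistent atlas over $\mathcal M$.*

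*Proof.* Put $k=n\epsilon^d/V$, so that $k\ge\epsilon^{-6}(\sigma^2p+\log n)$. Apply Chernoff's inequality on an $\epsilon/16$-net of $M$, which by (G2) can be chosen with at most $n$ points. With probability $1-O(1/n)$, every ball centered on $M$ of radius $\epsilon/8$ holds at least $ck$ clean points, and every such ball of radius $\epsilon$ holds at most $Ck$.

Let $S$ be the clean sample covariance of the neighborhood of $i$, and let $P=P_{x_i}$. By (G1), $S=PSP+O(\epsilon^3)$. For a unit tangent vector $v$, the balls of radius $\epsilon/8$ about $\exp_{x_i}(\pm\epsilon v/2)$ each hold a constant fraction of the neighborhood. Hence $PSP\succeq c\epsilon^2P$.

The neighborhood is independent of the noise. Put $b=\sqrt{(p+\log n)/k}$. By the standard norm bounds for Gaussian matrices [12, Chapter 4], with probability $1-O(n^{-2})$ the noise moves the mean by at most $C\sigma b$, and the noisy covariance is within

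$$
C(\epsilon\sigma b+\sigma^2b+\sigma^2b^2)
$$

of $S+\sigma^2I_p$. Since $\sigma b\le\epsilon^3$, the Davis–Kahan theorem and a union bound over $i$ give the first claim.

For the second, keep querying indices not contained in any previous answer. The queried points are $\epsilon$-separated, so there are at most $CV\epsilon^{-d}$ of them. On the event above they form a $2\epsilon$-net of $M$. Let $\epsilon\to0$ slowly. ∎

## 4. A LOWER BOUND WITH FEW KNOWN NEIGHBORS

### 4.1. A manifold of translated pulses

Let $m=\lfloor(V/2)^{1/d}\rfloor$ and $N=m^d$. Let $\varphi(u)=\exp(-1/(4-u^2))$ for $|u|<2$ and $\varphi(u)=0$ otherwise, regarded as a function on $\mathbb R/m\mathbb Z$. Let $\psi(u)$ be the unit vector proportional to $(\varphi(u-j))_{j\in\mathbb Z/m\mathbb Z}$, and set

$$
\Psi(\omega)=\psi(\omega_1)\otimes\cdots\otimes\psi(\omega_d)\in\mathbb R^N,\qquad\omega\in(\mathbb R/m\mathbb Z)^d.
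$$

Both $\Psi(\omega)$ and its derivatives are supported on the coordinates $j$ with $|\omega-j|_\infty<2$. In particular,

$$
\langle\Psi(\omega),\Psi(\omega')\rangle=0\qquad\text{if }|\omega-\omega'|_\infty\ge4.\tag{5}
$$

Since $(\log\varphi)''<0$, the ratio of two consecutive nonzero coordinates of $\psi$ has nonvanishing derivative. So $\psi$ is an embedding. The map $\Psi$ is injective because inner products of tensor products factor into numbers in $[0,1]$. Its partial derivatives are nonzero and orthogonal, so it too is an embedding.

Integer shifts of $\omega$ permute the coordinates. The volume is therefore a constant times $N$, and the uniform measure pulls back to a measure $\nu$ that is invariant under these shifts. Each *cell* $j+[0,1)^d$ has mass $1/N$.

The reach is bounded below independently of $m$. Indeed, pairs as in (5) are at distance $\sqrt2$ and satisfy (G1) with $\tau=1/\sqrt2$. Up to shifts, all other pairs lie in one compact embedded piece that does not depend on $m$, once $m$ is large.

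Finally, by Cauchy–Schwarz,

$$
\int\langle\Psi,v\rangle^2d\nu\le\sum_jv_j^2\,\nu\{\Psi_j\ne0\}=4^d|v|^2/N .
$$

Hence there are $\tau_d,K_d>0$ such that, if $\tau\le\tau_d$ and $K\ge K_d$, the image of $U\Psi$ belongs to $\mathcal S$ for every linear isometry $U:\mathbb R^N\to\mathbb R^p$ and all large $V$.

### 4.2. Derivation of the lower bound

Let $\mathcal R_q=\inf\sup_{M\in\mathcal S}\mathbb EL(\widehat\Omega)$, where the infimum is over all estimators making at most $q$ queries.

**Theorem 1 (Lower bound).** *Suppose that $\tau\le\tau_d$, $K\ge K_d$, and Assumption 1 holds.*

*(a) If $n=o(\sigma^2pV)$, then $\mathcal R_q\ge\frac12-o(1)$ for every $q$.*

*(b) If $\gamma>1$ and $n=o(pV^{1+E(\gamma)})$, then $\mathcal R_q\ge\frac12-Cq/V-o(1)$.*

The difficulty in (b) is that the queries depend on the data. We fix the explored region in advance and show that the chance of learning the rest is $e^{-cpV}$. This is small enough for a union bound over all regions.

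*Proof.* Draw $U$ uniformly among linear isometries, and write $x_j=U\Psi(\omega_j)$ with $\omega_j\sim\nu$. It suffices to bound the average risk of a deterministic estimator. We prove (b) first.

*Step 1: fixing the explored region.* Say that a query at $i$ *exposes* the $9^d$ cells whose indices are within $\ell_\infty$ distance $4$ of the cell of $\omega_i$. By (5), every point in its answer lies in an exposed cell. The set $\widehat J$ of all exposed cells satisfies $|\widehat J|\le9^dq$.

For a fixed set $J$ of cells, let $D_J$ consist of all the $y_j$, together with the pairs $(j,\omega_j)$ for which $\omega_j$ lies in a cell of $J$. A query that exposes only cells of $J$ can be recognized and answered from $D_J$, because distances do not depend on $U$. Simulate the estimator from $D_J$, and output zero if it makes any other query. The result $\widehat\Omega_J$ is a function of $D_J$, and it equals $\widehat\Omega$ on the event $\widehat J=J$.

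*Step 2: a change of measure.* Let $H$ be the union of the cells outside $J$, and let $\mathbb P$ be the law of $(U,D_J)$. Define $\mathbb Q$ in the same way, except that $y_j=\sigma\xi_j$ whenever $\omega_j\in H$. We claim that

$$
\mathbb E_{\mathbb Q}\,(d\mathbb P/d\mathbb Q)^{1+s}\le\exp\big(CnV^{-E(\gamma)}\big).\tag{6}
$$

We may assume $\nu(H)>0$. Fix $U$, let $\mathbb E_0$ and $\|\cdot\|_{1+s}$ refer to $y\sim\mathcal N(0,\sigma^2I_p)$, and put

$$
\Lambda_\omega=\exp\Big(\frac{\langle y,U\Psi(\omega)\rangle}{\sigma^2}-\frac1{2\sigma^2}\Big),\qquad\Lambda=\frac1{\nu(H)}\int_H\Lambda_{\omega'}\,d\nu(\omega').
$$

Given $\omega\in H$, write $\Lambda=\Lambda_{\rm near}+\Lambda_{\rm far}$, where the first term integrates over $|\omega'-\omega|_\infty<4$. Since $s\le1$, we have $\Lambda^s\le\Lambda_{\rm near}^s+\Lambda_{\rm far}^s$.

By (5), $\Lambda_{\rm far}$ is independent of $\Lambda_\omega$, so Jensen's inequality gives $\mathbb E_0[\Lambda_\omega\Lambda_{\rm far}^s]\le1$. By the inequalities of Hölder and Minkowski,

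$$
\mathbb E_0[\Lambda_\omega\Lambda_{\rm near}^s]\le\|\Lambda_\omega\|_{1+s}\|\Lambda_{\rm near}\|_{1+s}^s\le\Big(\frac{8^d}{N\nu(H)}\Big)^se^{s(1+s)/(2\sigma^2)}.
$$

Integrate over $\omega\in H$ and use (4). The moment for one observation is

$$
1-\nu(H)+\nu(H)\,\mathbb E_0\Lambda^{1+s}\le1+CN^{-s}e^{s(1+s)/(2\sigma^2)}\le1+CV^{-E(\gamma)}.
$$

The observations are independent given $U$, so (6) follows.

*Step 3: unexplored tangents under $\mathbb Q$.* Fix $\delta\in(0,1/2)$ and a point $\omega^0$. Consider the grid

$$
\Gamma=\omega^0+4\{0,\dots,\lfloor m/4\rfloor-1\}^d,\qquad|\Gamma|\asymp V.
$$

For $g\in\Gamma$, let $z_g=U\Psi(g)$, and let $v_g$ be the unit tangent vector proportional to $U\partial_1\Psi(g)$. Let $\Pi_g$ project onto the top $d$ eigenvectors of $\widehat\Omega_J(z_g)$.

Let $J^+$ be the set of coordinates of $\Psi$ that are nonzero somewhere in a cell of $J$. Call $g$ *free* if the support of $\Psi(g)$ misses $J^+$. Different grid points have disjoint supports, so at most $|J^+|\le4^d|J|$ of them are not free. Let $A_J$ be the event that $|\Pi_gv_g|^2\ge\delta$ for at least $\delta|\Gamma|$ free points.

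Under $\mathbb Q$, the data $D_J$ depend on $U$ only through its columns in $J^+$. Condition on $D_J$, on these columns, and on all the $z_g$. This fixes every $\Pi_g$.

Now reveal the free $v_g$ one at a time. The vector $\partial_1\Psi(g)$ is orthogonal to every vector whose image under $U$ has been revealed. So $v_g$ is conditionally uniform on the unit sphere of a subspace of dimension at least $p-N\ge p/2$. Applying the spherical cap bound to an orthonormal basis of the range of $\Pi_g$, the conditional probability that $|\Pi_gv_g|^2\ge\delta$ is at most $2de^{-\delta p/(4d)}$. Hence, for large $V$,

$$
\mathbb Q(A_J)\le2^{|\Gamma|}\big(2de^{-\delta p/(4d)}\big)^{\delta|\Gamma|}\le e^{-c\delta^2pV}.\tag{7}
$$

By Hölder's inequality, (6) and (7),

$$
\sum_J\mathbb P(A_J)\le2^N\exp\Big(CnV^{-E(\gamma)}-\frac{s}{1+s}\,c\delta^2pV\Big)\longrightarrow0,
$$

uniformly in $\omega^0$. Here we used $s>0$.

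*Step 4: from tangents to the loss.* Suppose $\|\widehat\Omega_J(z_g)-P_{z_g}\|\le\frac12-\delta$. By Weyl's inequality, the top $d$ eigenvalues of $\widehat\Omega_J(z_g)$ are at most $\frac32-\delta$, and the others are at most $\frac12-\delta$. Thus

$$
\tfrac12+\delta\le v_g^\top\widehat\Omega_J(z_g)v_g\le\tfrac12-\delta+|\Pi_gv_g|^2,
$$

which forces $|\Pi_gv_g|^2\ge\delta$. Outside $\bigcup_JA_J$, we may take $J=\widehat J$ and obtain

$$
\frac1{|\Gamma|}\sum_{g\in\Gamma}\|\widehat\Omega(z_g)-P_{z_g}\|\ge\big(\tfrac12-\delta\big)(1-\delta-Cq/V).
$$

By shift invariance, the average of the left side over $\omega^0\sim\nu$ is $L(\widehat\Omega)$. Since $\delta$ is arbitrary, (b) follows.

For (a), give the estimator all the $\omega_j$, which answers every query. Let $\mathbb Q$ replace every observation by pure noise. Then $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=e^{n/\sigma^2}=e^{o(pV)}$, and the data are independent of $U$ under $\mathbb Q$. Steps 3 and 4 apply with $s=1$ and with every grid point free. ∎

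## 5. OPTIMAL RECOVERY FROM AT MOST ONE NEIGHBORHOOD

The estimator has two parts: an estimate $\hat\pi$ of the projection onto $M$, and a rule that uses $\hat\pi$ to move along the manifold. Since $M$ lies on the sphere, $\pi(a)=\pi(a/|a|)$, and normalizing $a$ at most doubles its distance to $M$. It therefore suffices to construct $\hat\pi$ on unit vectors.

### 5.1. Propagation along the manifold

The following deterministic lemma is a variant of the propagation algorithm of [8]. It obtains new tangent spaces from the projection itself.

**Lemma 2.** *There are constants $R,\eta_0>0$, depending only on $d$ and $\tau$, with the following property. Let $\eta\le\eta_0$, and suppose that*

$$
|\hat\pi(a)-\pi(a)|\le\eta\qquad\text{whenever }\operatorname{dist}(a,M)\le R\eta.\tag{8}
$$

*Suppose we are given one pair $(a,\widehat P)$ with $|a-x|\le\eta$ and $\|\widehat P-P_x\|\le\sqrt\eta$ for some $x\in M$. Then an atlas with error $C\sqrt\eta$ can be computed with $CV\eta^{-d/2}$ evaluations of $\hat\pi$, and further work polynomial in $p$, $V$ and $1/\eta$.*

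*Proof.* Put $r=\sqrt\eta$ and

$$
A=4\sqrt d\,(1+1/\tau),\qquad A'=A+2C_0,\qquad R=1+A'+1/\tau.
$$

Call $(a,\widehat P)$ *good*, with *foot* $x\in M$, if $|a-x|\le r^2$ and $\|\widehat P-P_x\|\le Ar$. The given pair is good.

*One move.* Let $|a-x|\le r^2$, and let $v$ be a unit vector within $A'r$ of $T_xM$. By (G3), $a+rv$ is within $Rr^2$ of $\exp_x(rP_xv)$, so (8) applies. Put

$$
x'=\pi(a+rv),\qquad a'=\hat\pi(a+rv),\qquad u=(a'-a)/r.
$$

For small $r$, we have $|a'-x'|\le r^2$ and $|x'-x|\le2r$. Using (G1) for the second inequality,

$$
|u-v|\le(R+1)r,\qquad\operatorname{dist}(u,T_xM)\le2(1+1/\tau)r.\tag{9}
$$

The last constant does not involve $A'$, which prevents errors from accumulating.

*A new good pair.* From a good pair $(a,\widehat P)$, move along a unit vector $v$ in the range of $\widehat P$, obtaining $a'$ and $x'$. By (G3), the vectors of an orthonormal basis of that range are within $A'r$ of $T_{x'}M$. Move from $a'$ along each of them, obtaining $u_1,\dots,u_d$.

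By (9), the matrix $[u_1\cdots u_d]$ has least singular value at least $1/2$. Its component normal to $T_{x'}M$ has norm at most $Ar/2$. So the projector $\widehat P'$ onto its range is within $Ar$ of $P_{x'}$, and $(a',\widehat P')$ is good.

*The algorithm.* Store the given pair. For each stored pair, and each $v$ in a $1/10$-net of the unit sphere of its range, compute $(a',\widehat P')$. Store it unless $a'$ is within $r/2$ of a stored point. The feet are $r/3$-separated, so by (G2) the process ends with at most $CVr^{-d}$ pairs.

*Coverage.* Suppose some $x^*\in M$ has geodesic distance $D>r$ from the set of feet, attained at the foot $x$. Let $z$ be the point at distance $r$ from $x$ along a shortest geodesic to $x^*$. One of the points $a'$ proposed from $x$ is within $r/10+O(r^2)$ of $z$. Hence some foot is within geodesic distance $3r/5+O(r^2)<r$ of $z$. That foot is at distance less than $D$ from $x^*$, a contradiction. So the feet form an $r$-net, and (G3) finishes the proof. ∎

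### 5.2. Estimating the projection

Let $t=1+s$ if $\gamma<\infty$, and $t=(\log\log V)^{1/3}$ if $\gamma=\infty$. With $\Phi$ the standard normal distribution function and $Z\sim\mathcal N(0,1)$, define

$$
w(u)=\Phi\Big(\frac{u-t}{\sigma^2}\Big),\qquad f(u)=\mathbb Ew(u+\sigma Z)=\Phi\Big(\frac{u-t}{\sqrt{\sigma^2+\sigma^4}}\Big).
$$

Thus $w$ is a smoothed indicator of $[t,\infty)$. For a unit vector $a$, set

$$
F(a)=\frac1n\sum_{j=1}^n\Big[\big(w(\langle y_j,a\rangle)-f(0)\big)y_j-\sigma^2w'(\langle y_j,a\rangle)\,a\Big],\qquad\hat\pi(a)=\frac{F(a)}{|F(a)|}.
$$

Subtracting $f(0)$ removes the contribution of points orthogonal to $a$. The last term removes the bias caused by selecting on the noise. Indeed, Gaussian integration by parts gives

$$
\bar F(a):=\mathbb EF(a)=\int\big(f(\langle x,a\rangle)-f(0)\big)\,x\,d\mu(x).\tag{10}
$$

Put

$$
\kappa=\frac1\sigma+\frac{t-1}{\sigma^2},\qquad\Delta=\kappa^{-2d-2}\frac{f(1)}V.
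$$

In every case $\kappa\to\infty$ and $\kappa\le C\log V$. The function $h=f'/f$ is decreasing, since $\Phi$ is log-concave. Mills' ratio gives

$$
h(u)\asymp\kappa+(1-u)/\sigma^2\qquad(u\le1).\tag{11}
$$

As $\sigma^{-2}\le\kappa^2$, we have $c\kappa\le h\le C\kappa^2$ on $[-1,1]$.

**Lemma 3.** *Suppose that Assumption 1 holds, $M\in\mathcal S$, and*

$$
n\ge pV^{1+E(\gamma)}(\log p)^{4d+8}.\tag{12}
$$

*Then $\sup_{|a|=1}|F(a)-\bar F(a)|\le\Delta$ with high probability.*

*Proof.* Fix unit vectors $a,v$, and let $W$ be the inner product of one summand of $F(a)$ with $v$. Then $|W|\le B\,(1+\sigma|\langle\xi,v\rangle|)$, where

$$
B=w(\langle y,a\rangle)+\sigma^2w'(\langle y,a\rangle)+f(0)\le2.
$$

Put $Q=1$ if $\gamma=\infty$, and $Q=f(0)+f(1)/(\sigma^4V)$ otherwise. We claim that

$$
\mathbb E|W|^k\le C^kk!\,Q\qquad(k\ge2).\tag{13}
$$

This is immediate for $\gamma=\infty$. For finite $\gamma$ we have $t\le2$, so $\sigma^2h\le C$ on $[-1,1]$. Hence $\sigma^2f'\le Cf$ there, and $f(u)\le Cf(0)$ for $u\le\sigma^2$. By (2), the set where $\langle x,a\rangle>\sigma^2$ has mass at most $K/(\sigma^4V)$. Therefore

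$$
\mathbb EB=f(0)+\int(f+\sigma^2f')(\langle x,a\rangle)\,d\mu(x)\le CQ.
$$

The event $\sigma|\langle\xi,v\rangle|\le4$ contributes at most $10^k\,\mathbb EB$ to $\mathbb E|W|^k$. By Cauchy–Schwarz, its complement contributes at most $C^kk!\,e^{-4/\sigma^2}$. Since $e^{-4/\sigma^2}\le f(0)$ for large $V$, (13) follows.

As $\Delta\le Q$, Bernstein's inequality gives

$$
\Pr\big(|\langle F(a)-\bar F(a),v\rangle|>\Delta/4\big)\le2e^{-cn\Delta^2/Q}.
$$

For finite $\gamma$, we have $f(1)\ge c\sigma V^{-s^2/\gamma}$ and $f(0)\le CV^{-(1+s)^2/\gamma}$. By (4),

$$
\frac{\Delta^2}Q\ge\frac{\kappa^{-4d-4}}2\min\Big\{\frac{\sigma^4f(1)}V,\frac{f(1)^2}{V^2f(0)}\Big\}\ge c(\log V)^{-4d-13/2}\,V^{-1-E(\gamma)}.
$$

The last bound on $\Delta^2/Q$ also holds for $\gamma=\infty$, where $f(1)=(\log V)^{-o(1)}$. Thus (12) gives $n\Delta^2/Q\ge cp(\log p)^{3/2}$.

The Lipschitz constant of $F$ is at most $C\sigma^{-2}n^{-1}\sum_j(1+|y_j|^2)$, whose mean is at most $Cp/\sigma^2$. By Markov's inequality, $F-\bar F$ is $(CpV/\sigma^2)$-Lipschitz with probability at least $1-1/V$. Since $\Delta\ge V^{-C}$ and $V\le p$, it suffices to take $a$ in a net of mesh $p^{-C}$ and $v$ in a $1/2$-net. There are at most $e^{Cp\log p}$ such pairs, and a union bound concludes the proof. ∎

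**Lemma 4.** *On the event of Lemma 3, there is a constant $C_1$ such that the following hold for every fixed $R'$ and all large $V$.*

*(a) Every unit vector $a$ within $R'\kappa^{-1/2}$ of $M$ satisfies $|\hat\pi(a)-\pi(a)|\le C_1\kappa^{-1/2}$.*

*(b) The set $\widehat M=\{a:|a|=1,\ |F(a)|\ge\kappa^{-d-1/2}f(1)/V\}$ contains $M$ and lies within $\kappa^{-1/4}$ of $M$.*

*Proof.* For a unit vector $a$, put

$$
u_0=\max_{x\in M}\langle x,a\rangle=1-\tfrac12\operatorname{dist}(a,M)^2,\qquad M_a=\{x\in M:\langle x,a\rangle>1/2\}.
$$

By (2), $\mu(M_a)\le4K/V$.

*Distant points.* For $u\le1/2$, we have $|f(u)-f(0)|\le f'(1/2)|u|$. By (2) and Cauchy–Schwarz, $\int|\langle x,a\rangle\langle x,v\rangle|\,d\mu\le K/V$ for every unit vector $v$. So the part of (10) outside $M_a$ has norm at most $Kf'(1/2)/V$. By (11), both $f'(1/2)$ and $f(0)$ are at most $e^{-c\kappa}f(1)$. Hence

$$
\Big|F(a)-\int_{M_a}f(\langle x,a\rangle)\,x\,d\mu\Big|\le2\Delta.\tag{14}
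$$

*Nearby points.* Let $\mathcal G$ be the set of unit vectors with $f(u_0)\ge\kappa^{-d-1}f(1)$. By (11), $\mathcal G$ lies within $C\sqrt{(\log\kappa)/\kappa}$ of $M$. It contains every $a$ in (a), because there (11) bounds $f(u_0)/f(1)$ below by a constant depending on $R'$.

Take $a\in\mathcal G$, and put $x_0=\pi(a)$ and $h_0=h(u_0)$. By (3) and log-concavity,

$$
f(\langle x,a\rangle)\le f(u_0)\,e^{-h_0|x-x_0|^2/4}\qquad(x\in M).
$$

By (11), $h\le C(h_0+\kappa^2/h_0)\le Ch_0$ on $[u_0-1/h_0,u_0]$. So (3) also gives $f(\langle x,a\rangle)\ge cf(u_0)$ when $|x-x_0|\le h_0^{-1/2}$, and these points lie in $M_a$.

By (G2) and the bound on $\mu(M_a)$, we have $\mu(M_a\cap B(x_0,r))\le Cr^d/V$ for every $r$. Integrating gives

$$
I(a):=\int_{M_a}f(\langle x,a\rangle)\,d\mu\ge\frac{cf(u_0)}{Vh_0^{d/2}},\qquad\int_{M_a}f(\langle x,a\rangle)\,|x-x_0|\,d\mu\le\frac{Cf(u_0)}{Vh_0^{(d+1)/2}}.
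$$

Since $c\kappa\le h_0\le C\kappa^2$, we have $I(a)\ge c\kappa\Delta$. Together with (14), this yields

$$
|F(a)/I(a)-x_0|\le C\kappa^{-1/2},
$$

with $C$ independent of $R'$. Normalizing proves (a).

For $a\in M$, it follows that $|F(a)|\ge I(a)/2\ge c\kappa^{-d}f(1)/V$. For $a\notin\mathcal G$, (14) gives $|F(a)|\le C\kappa^{-d-1}f(1)/V$. So $M\subset\widehat M\subset\mathcal G$, which proves (b). ∎

### 5.3. The matching upper bound

Running times below count real arithmetic and evaluations of $\Phi$ and $\Phi'$, plus one symmetric eigendecomposition.

**Theorem 2 (Upper bound).** *Suppose that Assumption 1 holds and $n\ge pV^{1+E(\gamma)}(\log p)^{4d+8}$. Then there is a consistent atlas estimator over $\mathcal S$ that makes no query. There is also one that makes a single query and runs in time polynomial in $n$ and $p$.*

*Proof.* For the second claim, put $\eta=C_1\kappa^{-1/2}$. Lemma 4(a), with $R'=2RC_1$, gives (8). Query the index $1$ with radius $\epsilon=\eta/2$. Since

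$$
\theta\le C(\log p)^{-4d-8}\le\epsilon^{d+6}
$$

for large $V$, Lemma 1 supplies the initial pair of Lemma 2. The resulting atlas has error $C\kappa^{-1/4}\to0$. Each evaluation of $\hat\pi$ costs $O(np)$. The data may be reused at every move because Lemma 3 is uniform in $a$.

For the first claim, put $r=\kappa^{-1/8}$ and take a finite $r$-net of $\widehat M$. For each of its points $a$, search for orthonormal vectors $b_1,\dots,b_d$ with

$$
\operatorname{dist}(a+rb_i,\widehat M)\le(1+1/\tau)r^2\qquad(i=1,\dots,d).
$$

By Lemma 4(b) and (G3), any orthonormal basis of $T_{\pi(a)}M$ qualifies. Conversely, if $b_i$ qualifies, then $\pi(a)+rb_i$ is within $Cr^2$ of $M$. By (G1), $b_i$ is then within $Cr$ of $T_{\pi(a)}M$. Pairing each $a$ with the projector onto the span of its $b_i$ gives an atlas with error $Cr$. ∎

Lemma 1 and Theorems 1 and 2 together establish the table in Section 1. We note that $1+E(\gamma)<2$ for every finite $\gamma$. When $p$ is polynomial in $V$, the manifold is thus recovered at sample sizes where every eigenvalue of its global covariance is far below $\sigma^2\sqrt{p/n}$. At fixed noise this gain disappears.

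## 6. THE PROPORTIONAL REGIME AND GENERAL SPHERICAL MANIFOLDS

In [1], a neighborhood contains a number of points proportional to $p$. For a fixed radius, this corresponds to $n\asymp pV$, which Theorem 2 misses by logarithmic factors. At low noise a simpler estimator removes these factors, and it also applies to manifolds that are not spread.

**Theorem 3 (One neighborhood at low noise).** *Suppose $\theta=(\sigma^2p+\log n)V/n\to0$, and put $\bar\gamma=\limsup2\sigma^2\log V$. A consistent atlas can be computed in polynomial time from one query*

*(a) over $\mathcal S$, if $\bar\gamma<1$;*

*(b) over all of $\mathcal M$, if $\bar\gamma<\tau^4/1024$.*

*Proof.* In both cases there are fixed $\rho<1-\sqrt{\bar\gamma}$ and $K'$ such that

$$
\mu\{x:\langle x,z\rangle>\rho\}\le K'/V\qquad\text{for all }z\in M.
$$

In (a), take any small $\rho>0$ and use (2). In (b), take $\rho=1-\tau^2/32$ and use (G2). Write $\gamma_V=2\sigma^2\log V$, and fix $r_0\in(0,\tau/4]$ with $\rho+\sqrt{\gamma_V}\le1-4r_0$ for large $V$.

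Put $k=n/V$ and fix $\delta\in(0,r_0]$. For each $z$ in an $r_0$-net of $M$ of size at most $CV$, let $N_z=\{j:\langle x_j,z\rangle>\rho\}$. Since $k/\log n\to\infty$, Chernoff's inequality shows that with high probability all $|N_z|\le2K'k$. It also shows that every ball $B(x,\delta)$ with $x\in M$ holds at least $k_0=\lceil c\delta^dk\rceil$ clean points, where $c$ is small enough that $k_0\le k$.

Define $\hat\pi(a)$ to be the mean of the $k_0$ observations with the largest scores $\langle y_j,a\rangle$.

*Noise sums.* For a fixed set $T$,

$$
\Pr\Big(\Big|\sum_{j\in T}\xi_j\Big|>\sqrt{|T|}\,(\sqrt p+u)\Big)\le e^{-u^2/2}.
$$

The sets $N_z$ have at most $e^{Ck}$ subsets in total. For $l\le k$, we have $\log\binom nl\le l\log V+k$. Also $\sigma\sqrt k(\sqrt p+\sqrt k)=o(k)$, since $\sigma\to0$ and $\theta\to0$. Union bounds therefore give, with high probability and uniformly in $T$,

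$$
\sigma\Big|\sum_{j\in T}\xi_j\Big|\le\begin{cases}o(k),&T\subset N_z\text{ for some }z,\\ \sqrt{\gamma_V}\,|T|+o(k),&|T|\le k_0.\end{cases}\tag{15}
$$

*The selected points.* Let $a$ be a unit vector within $r_0$ of $M$. Put $x_0=\pi(a)$ and $u_0=\langle x_0,a\rangle\ge1-r_0$, and choose a net point $z$ within $r_0$ of $x_0$.

Any $k_0$ clean points in $B(x_0,\delta)$ have their indices in $N_z$. By (3) and (15), their total score is at least $k_0(u_0-\delta^2)-o(k)$.

Split the selected indices into $T_1\subset N_z$ and $T_2$ outside $N_z$. On $T_2$ we have $\langle x_j,a\rangle\le\rho+2r_0$. By (3), (15) and the choice of $r_0$, the total selected score is at most

$$
k_0u_0-\frac14\sum_{j\in T_1}|x_j-x_0|^2-r_0|T_2|+o(k).
$$

The selected points maximize the total score, so

$$
\frac14\sum_{j\in T_1}|x_j-x_0|^2+r_0|T_2|\le k_0\delta^2+o(k).
$$

Cauchy–Schwarz and (15) now give $|\hat\pi(a)-x_0|\le C\delta+o(1)$, uniformly in $a$.

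Thus (8) holds with high probability for each small fixed $\eta$, if $\delta$ is a small multiple of $\eta$. Lemma 1 with $\epsilon=\eta/2$ supplies the initial pair, and Lemma 2 gives an atlas with error $C\sqrt\eta$. Let $\eta\to0$ slowly, keeping $\eta\ge1/V$. ∎

**Corollary 1 (Sharp transition).** *Let $\tau\le\tau_d$, $K\ge K_d$, $p\ge V$ and $n\asymp pV$. Let $2\sigma^2\log V=\gamma$ be fixed and finite. Over $\mathcal S$:*

1. *For every $\gamma$, any $q$ with $q/V\to\infty$ queries suffice for consistency.*
2. *If $\gamma<1$, one query suffices, in polynomial time.*
3. *If $\gamma>1$ and $q=o(V)$, then $\mathcal R_q\to1/2$, the loss of the constant field $I_p/2$.*

*The same holds over $\mathcal M$, with $\gamma<\tau^4/1024$ in the second statement.*

*Proof.* Here $\theta\to0$, so Lemma 1 and Theorem 3 give the first two statements. For $\gamma>1$ we have $E(\gamma)>0$, so Theorem 1(b) gives the third. It extends to $\mathcal M$ because $\mathcal S\subset\mathcal M$. ∎

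## 7. CONCLUSIONS

For spread spherical manifolds, we have determined how much of the true-neighbor assumption in [1] can be dropped. Below $\sigma^2=1/(2\log V)$, one neighborhood can replace all of them. Above this level, every estimator needs either order $V$ neighborhoods or a sample larger by the factor $V^{E(\gamma)}$, and this factor suffices up to logarithms. The obstruction depends on the volume of the whole manifold, so it cannot be seen in the spiked model of a single neighborhood.

Several questions remain. Our upper bounds use the sphere in an essential way, through (3), and they assume that $d$ and $\sigma$ are known. We treated ball neighborhoods, for which the normalized precision matrix is the tangent projector, and not the ellipsoids also allowed in [1]. Finally, we do not know whether the single query can be removed in polynomial time. For mixtures of $V$ separated clusters, the low-degree bounds of Even, Giraud and Verzelen [13] indicate that efficient clustering at these noise levels needs $n\gtrsim\sigma^4pV^2$. This suggests that the first true neighborhood has real computational value, but we have not proved it.
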